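# SHARP VARIATION EXPONENTS FOR APPROXIMATE SECOND-ORDER SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moussaoui and Seeger proved that the second-order subdifferential of a convex function $F$, when it exists, is the limit of the rescaled $\varepsilon$-subdifferentials $\partial^2_{[t]}F$. We determine how far this convergence can be strengthened in terms of $r$-variation for the Hausdorff distance. For every finite convex function on $\mathbb R^n$, the curve $t\mapsto\partial^2_{[t]}F$, $0<t\le1$, has finite $r$-variation at almost every point if $r>\max\{2,n/2\}$. At $r=\max\{2,n/2\}$ this fails almost everywhere for a strongly convex $C^2$ function. We then consider integral functionals on $L^p_{\mathbb R^n}$, $2<p<\infty$, with an autonomous strongly convex $C^{1,1}$ integrand, at a bounded base point whose distribution has a bounded density. Their critical exponent is $\max\{2p/(p-2),(n+1)/2\}$; in this case the endpoint itself is left open.

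## 1. Introduction

Let $F$ be a proper lower-semicontinuous convex function on a reflexive Banach space, and let $y\in\partial F(x)$. Second-order information on $F$ is carried by the quotients
$$\delta_t^2F(x,y;h):=\frac2{t^2}\,[F(x+th)-F(x)-t\langle y,h\rangle],$$
and also by the *approximate second-order subdifferentials*
$$\partial^2_{[t]}F(x,y):=\frac{\partial_{t^2/2}F(x)-y}{t},$$
where $\partial_\varepsilon$ denotes the $\varepsilon$-subdifferential. These sets originate in work of Hiriart-Urruty [Hi] and Seeger [Se]. Moussaoui and Seeger [MS, Theorem 2.1] proved that the quotients Mosco converge as $t\to0^+$ if and only if the sets do. The limit of the sets is then the second-order subdifferential $\partial^2F(x,y)$. Building on Do [Do], they also computed this limit for convex integral functionals.

These results are qualitative, as are Alexandrov's existence theorem [Al] and its recent infinite dimensional counterpart [Wa]. One cannot expect a universal rate of convergence, since a Hessian may have an arbitrarily bad modulus of continuity. One can, however, try to bound the fluctuations that precede convergence. The usual measure is the $r$-variation: a curve of finite $r$-variation makes only $O(\lambda^{-r})$ jumps of size $\lambda$. For martingales and for averages over balls, the $r$-variation is finite almost everywhere when $r>2$, in every dimension ([Le], [Bo], [JSW]).

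We construct examples showing that the sets $\partial^2_{[t]}F$ violate this rule from dimension five on, and we prove that the examples are optimal. The matching upper bound assumes neither smoothness nor nondegeneracy of the Hessian.

Section 2 treats finite convex functions on $\mathbb R^n$, for which the admissible exponents are exactly $r>\max\{2,n/2\}$. Section 3 treats integral functionals with autonomous strongly convex $C^{1,1}$ integrands, at bounded base points having a bounded density; their critical exponent is strictly larger. Section 4 gives two applications. One of them shows that, for $n\ge4$, the two equivalent conditions of [MS, Theorem 2.1] cease to be equivalent in the scale of $r$-variation. A Littlewood–Paley estimate is proved in the appendix.

## 2. Approximate second-order subgradients of convex functions

In this section $F:\mathbb R^n\to\mathbb R$ is convex and $D$ is its set of points of differentiability. We write $B$ for the closed unit ball, $|A|$ for Lebesgue measure, $\sigma[\cdot\,;A]$ for the support function, and $\operatorname{haus}$ for the Hausdorff distance. The positive constants $c,C$ may change from line to line. Put
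$$r_n:=\max\{2,n/2\}.$$

For $x\in D$ and $y=\nabla F(x)$, we abbreviate $K_t(x):=\partial^2_{[t]}F(x,y)$ and $\delta_t^2F(x;h):=\delta_t^2F(x,y;h)$. We shall use the standard formulas ([MS, (2.24)], [Ro1, Section 23])
$$K_t(x)=\{v:\delta_t^2F^*(y,x;v)\le1\},\tag{2.1}$$
$$\sigma[h;K_t(x)]=\inf_{s>0}\frac{F(x+sh)-F(x)-s\langle y,h\rangle+t^2/2}{st}.\tag{2.2}$$
Thus $K_t(x)$ is compact and convex, contains the origin, and is measurable in $x$. By (2.1) and convexity,
$$\frac st\,K_t(x)\subset K_s(x)\subset\frac ts\,K_t(x)\qquad(0<s\le t).\tag{2.3}$$
In particular, the curve $s\mapsto K_s(x)$ is continuous, and its length on $[t/2,t]$ is at most $C\max\{|v|:v\in K_t(x)\}$.

**Definition 2.1.** The *$r$-variation* ($r\geq1$) of a family $(a_t)_{t\in J}$, $J\subset\mathbb R$, in a metric space is
$$V_r(a_t:t\in J):=\sup\Big(\sum_m d(a_{t_m},a_{t_{m+1}})^r\Big)^{1/r},$$
the supremum being over finite increasing sequences in $J$. For sets we use the Hausdorff distance. The parameter $t$ is always positive.

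Let $J_k:=[2^{-k-1},2^{-k}]$ and $J=\bigcup_{0\le k<N}J_k$, where $N\le\infty$. Separating the increments within one $J_k$ from the others gives, for any points $b_k$ of the metric space,
$$V_r(a_t:t\in J)\le V_r(b_k:k<N)+3\Big(\sum_{k<N}\big[V_r(a_t:t\in J_k)+d(a_{2^{-k}},b_k)\big]^r\Big)^{1/r}.\tag{2.4}$$

**Definition 2.2.** Fix $r>2$, $\gamma>0$, $R\ge1$ and $C_0>0$. Let $\mathcal D_i$ be the family of closed dyadic cubes of side $2^{-i}$ that meet $RB$. An *expansion* of a function $\Gamma$ on $RB$ is an identity
$$\Gamma(h)=\tfrac12\langle Hh,h\rangle+\sum_{i\ge0}u_i(h)\qquad(h\in RB),$$
where $H$ is symmetric, $u_i\in C^1(\mathbb R^n)$, and
$$a_I:=\max_I\,(|u_i|+2^{-i}|\nabla u_i|)\le C_04^{-i}\qquad(I\in\mathcal D_i).$$
Its *size* is $\Theta:=\sum_i2^{\gamma i}A_i$, where $A_i:=(\sum_{I\in\mathcal D_i}a_I^r)^{1/r}$.

Lemma A in the appendix provides expansions for the quotients of any function with Lipschitz gradient. The next lemma turns an expansion into an estimate for sublevel sets. It allows $\gamma$ to be arbitrarily small, because the boundary of a growing sublevel set crosses each small cube only once.

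**Lemma 2.1.** *For each $\Lambda\ge1$ there are $R\ge\Lambda$ and a Lipschitz map $E$, from symmetric matrices to ellipsoids centered at the origin, with the following property. Let $W\ge0$ be convex and lower-semicontinuous with $W(0)=0$, and put $L_t:=\{v:W(tv)\le t^2/2\}$. Suppose that*
$$\Lambda^{-1}B\subset L_1-L_1\subset\Lambda B,$$
*and that $\Gamma:=(W+\frac12|\cdot|^2)^*$ has an expansion on $RB$ with matrix $H$ and size $\Theta$. Then*
$$V_r(L_t:\tfrac12\le t\le1)+\operatorname{haus}(L_1,E(H))\le C\Theta,\tag{2.5}$$
*where $C$ depends only on $n,r,\gamma,C_0,\Lambda$.*

*Proof.* Put $M=4\Lambda^3$, $b=1/(2M^2)$ and $R=2\Lambda/b+2$. When $H$ has spectrum in $[b,1-b]$, let
$$E(H)=\{v:\langle Qv,v\rangle\le1\},\qquad Q=H^{-1}-\mathrm{Id}.$$
Extend $E$ by composing it with the nearest point projection onto this convex set of matrices. The sets $L_t$ satisfy (2.3), so the left-hand side of (2.5) is bounded by a constant. We may therefore assume $\Theta<b/4$. The function $u:=\Gamma-\frac12\langle H\cdot,\cdot\rangle$ satisfies $|u|\le\Theta$ on $RB$.

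*Step 1: radial functions.* For each unit vector $\theta$, some $v\in L_1\subset\Lambda B$ has $|\langle v,\theta\rangle|\ge1/(2\Lambda)$. Hence $\Gamma(\pm M\theta)\ge1$ for one choice of sign. Also,
$$\tfrac12M^2-\Gamma(M\theta)=\min_v\,[W(v)+\tfrac12|M\theta-v|^2]\ge\tfrac12,$$
as one sees by treating $v\in L_1$ and $v\notin L_1$ separately. Thus $H$ has spectrum in $[b,1-b]$. Since $0\le\nabla^2\Gamma\le\mathrm{Id}$, the map $\nabla u$ is $1$-Lipschitz.

For $|v|\le2\Lambda$ and $\xi=H^{-1}v$, conjugation gives
$$W(v)=\tfrac12\langle Qv,v\rangle-w(v),\qquad w(v):=\inf_e\,[\tfrac12\langle He,e\rangle+u(\xi+e)].$$
The bracket is convex in $e$, and it is larger on the unit sphere than at $0$. So it has a minimizer $e$, and
$$|e|<1,\qquad He=-\nabla u(\xi+e),\qquad |w(v)|\le\Theta.\tag{2.6}$$
In particular $W\le C$ on $2\Lambda B$, so $W$ is $C$-Lipschitz on $\Lambda B$.

Let $\varrho(t,\theta)$ be the radial function of $L_t$, where $\frac12\le t\le1$. The point $v=t\varrho(t,\theta)\theta$ lies in $\Lambda B$ and satisfies $W(v)=t^2/2$. Therefore
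$$\varrho(t,\theta)^2\langle Q\theta,\theta\rangle=1+2w(v)/t^2.$$
This gives $\operatorname{haus}(L_1,E(H))\le C\Theta$. If $t<t'=t+\delta\le1$, it also gives
$$\operatorname{haus}(L_t,L_{t'})\le C|w(v)-w(v')|+C\Theta\delta,\tag{2.7}$$
where $v,v'$ correspond to $t,t'$ and to a suitable common direction $\theta$. By (2.3), $|v-v'|\le C\delta$. Put $\xi'=H^{-1}v'$.

*Step 2: one increment.* We claim that, for a suitable constant $C_1$,
$$|w(v)-w(v')|\le C\sum_i\min\{1,2^i\delta\}\,a_i^*,\tag{2.8}$$
where $a_i^*:=\max\{a_I:I\in\mathcal D_i,\ \operatorname{dist}(\xi,I)\le C_1(\delta+2^{-i})\}$.

Since $|\xi-\xi'|\le C\delta$, we may exchange $v$ and $v'$ and assume $w(v')\ge w(v)$. If $e$ is a minimizer for $v$, then
$$0\le w(v')-w(v)\le u(\xi'+e)-u(\xi+e).$$
When $|e|\le\delta$, the segment $[\xi+e,\xi'+e]$ lies within $C\delta$ of $\xi$. Estimating each $u_i$ on it gives (2.8).

When $|e|>\delta$, the right-hand side is at most $C\delta|e|$, by (2.6) and the Lipschitz property of $\nabla u$. Moreover,
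$$b|e|\le\sum_i|\nabla u_i(\xi+e)|,\qquad|\nabla u_i(\xi+e)|\le C_02^{-i}.$$
For small $c$, the indices with $2^{-i}<c|e|$ contribute at most $b|e|/2$ to this sum. Each remaining index satisfies $|\nabla u_i(\xi+e)|\le2^ia_i^*$ and $2^i\delta\le1/c$. This proves (2.8).

*Step 3: summation.* Take an increasing sequence $(t_m)$ in $[\frac12,1]$, with corresponding $\delta_m=t_{m+1}-t_m$ and $\xi_m$. For $I\in\mathcal D_i$, let $\mathcal M(I)$ be the set of indices $m$ with $\operatorname{dist}(\xi_m,I)\le C_1(\delta_m+2^{-i})$. Since $W$ is Lipschitz,
$$|t_m-t_{m'}|\le C|\xi_m-\xi_{m'}|\le C(\delta_m+\delta_{m'}+2^{-i})\qquad(m,m'\in\mathcal M(I)).$$
So, for $0\le l\le i$, the intervals $[t_m,t_{m+1}]$ with $m\in\mathcal M(I)$ and $\delta_m\le2^{-l}$ have total length at most $C2^{-l}$. Consequently,
$$\sum_{m\in\mathcal M(I)}\min\{1,2^i\delta_m\}\le C(1+i).$$
By (2.8) and Minkowski's inequality, the increments of $w$ in (2.7) have $\ell^r$-norm at most $C\sum_i(1+i)A_i\le C\Theta$. This proves (2.5). $\square$

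We measure the shape of $K_t(x)$ by its width seminorm
$$\|h\|_{x,t}:=\sigma[h;K_t(x)-K_t(x)].$$
The numbers $2^{-k}$, $k\ge0$, will be called *dyadic*. The next lemma controls the variation for as long as the shape stays comparable to a ball.

**Lemma 2.2.** *Let $r>r_n$ and $\Lambda\geq1$. Let $Z\subset D$ be measurable, with $|x+\nabla F(x)|\le\Lambda$ on $Z$. Let $\tau$ be a measurable function on $Z$ whose values are dyadic or zero. Suppose that $\Lambda^{-1}|\cdot|\le\|\cdot\|_{x,t}\le\Lambda|\cdot|$ for all $x\in Z$ and all dyadic $t>\tau(x)$. Then*
$$\int_ZV_r(K_t(x):\tau(x)\le t\le1)^r\,dx\le C(n,r,\Lambda).$$

*Proof.* Choose $\gamma>0$ with $(2-\gamma)r>n$, and take $R$ from Lemma 2.1. Apply Lemma A to the Moreau envelope $G=(F^*+\frac12|\cdot|^2)^*$.

Let $x\in Z$, $y=\nabla F(x)$ and $z=x+y$, so that $\nabla G(z)=y$. For $W=\frac12\delta^2_{2^{-k}}F^*(y,x;\cdot)$, the objects of Lemma 2.1 are
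$$\Gamma=\tfrac12\delta^2_{2^{-k}}G(z;\cdot),\qquad L_t=K_{2^{-k}t}(x).$$
That lemma applies whenever $2^{-k}>\tau(x)$. By (2.4) with $b_k=E(H_k(z))$, the integrand is at most
$$C\Big[V_r(H_k(z):k\ge0)^r+\sum_k\Theta_k(z)^r\Big].$$
The proximal map $z\mapsto x$ is $1$-Lipschitz. Hence the image of Lebesgue measure on $Z$ under $x\mapsto z$ is dominated by Lebesgue measure, and (A.1) completes the proof. $\square$

At a point where the Hessian is singular, the shapes leave every such range. We deal with this by repeated changes of coordinates.

Suppose that $F$ is strongly convex, so that each $\|\cdot\|_{x,t}$ is a norm. A *node* is a pair $\nu=(x_\nu,t_\nu)$ with $x_\nu\in D$ and $t_\nu$ dyadic. Put
$$\|\cdot\|_\nu:=\|\cdot\|_{x_\nu,t_\nu},\qquad U_\nu(\alpha):=\{x:\|x-x_\nu\|_\nu\le\alpha t_\nu\},\qquad U_\nu:=U_\nu(1/8).$$
John's theorem gives a matrix $T$ with $|h|\le\|Th\|_\nu\le\sqrt n\,|h|$. To *normalize* $\nu$ is to replace $F$ by
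$$\xi\mapsto t_\nu^{-2}\,[F(x_\nu+t_\nu T\xi)-F(x_\nu)-t_\nu\langle\nabla F(x_\nu),T\xi\rangle].$$
The set attached to $(\xi,t)$ by this function is $T^*K_{t_\nu t}(x_\nu+t_\nu T\xi)$. After normalization, $\nu=(0,1)$, $\nabla F(0)=0$, and $|\cdot|\le\|\cdot\|_\nu\le\sqrt n\,|\cdot|$.

**Lemma 2.3.** *Let $F$ be strongly convex and let $\nu$ be a node.*

(a) *If $x\in D\cap U_\nu(1/4)$, then $\frac12\|\cdot\|_\nu\le\|\cdot\|_{x,t_\nu}\le2\|\cdot\|_\nu$ and $\nabla F(x)-\nabla F(x_\nu)\in2t_\nu K_{t_\nu}(x_\nu)$.*

(b) *The function $m_\nu(x):=\sup\{\|h\|_{x,t}:t\le t_\nu,\ \|h\|_\nu\le1\}$ satisfies $\int_{U_\nu(1/5)}m_\nu\le C(n)|U_\nu|$.*

(c) *Let $A\subset D$ be bounded, and let $\tau$ be a dyadic-valued function on $A$. There are at most countably many nodes $\nu_i=(x_i,\tau(x_i))$, with $x_i\in A$, such that the sets $U_{\nu_i}(1/40)$ are disjoint up to null sets, and each $x\in A$ lies in some $U_{\nu_i}$ with $\tau(x_i)\ge\tau(x)$.*

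*Proof.* For (a) and (b) we may normalize $\nu$.

(a) We have $F^*\ge0=F^*(0)$ and $K_1(0)=\{F^*\le\frac12\}$. On this set $|\langle v,x\rangle|\le\frac14$. By convexity,
$$|\langle v,x\rangle|\le\tfrac12\max\{\tfrac12,F^*(v)\}\quad\text{for all }v.$$
Hence $0\le F(x)\le\frac14$. The function $\Phi:=F^*-\langle\cdot,x\rangle+F(x)$ therefore satisfies
$$\{F^*\le\tfrac12\}\subset\{\Phi\le1\},\qquad\{\Phi\le\tfrac12\}\subset\{F^*\le1\}.$$
Now $\{\Phi\le\frac12\}=\nabla F(x)+K_1(x)$. Convexity gives $\{\Phi\le1\}\subset\nabla F(x)+2K_1(x)$ and $\{F^*\le1\}\subset2K_1(0)$. Both assertions follow.

(b) By (a), $F$ is $2\sqrt n$-Lipschitz on $U_\nu(1/4)$. On each line parallel to a coordinate vector $e_j$, the second derivative of $F$ in the interior of this set is thus a measure of mass at most $4\sqrt n$. Let $\mu_j(x)$ be the supremum over $s>0$ of its mass on $(x-se_j,x+se_j)$ divided by $s$.

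Put $s_0=1/(20\sqrt n)$. For $x\in D\cap U_\nu(1/5)$ and $s<s_0$, formula (2.2) gives
$$\|e_j\|_{x,t}\le\frac{s^2\mu_j(x)+t^2}{st}.$$
Choosing $s=t(\mu_j(x)+2s_0^{-2})^{-1/2}$, we get $m_\nu\le C\sum_j(1+\mu_j)^{1/2}$. The one-dimensional weak $(1,1)$ maximal inequality and Fubini's theorem give $|\{x\in U_\nu(1/5):\mu_j(x)>a\}|\le C/a$. This proves (b).

(c) For $t=1,\frac12,\frac14,\dots$ in turn, choose points of $\{\tau=t\}$ outside all previously chosen sets $U_{\nu_i}$, for as long as possible. Each stage is finite: the sets $K_t(x)$, $x\in A$, are uniformly bounded, so the points chosen at that stage are uniformly separated. The covering property follows.

Suppose that $(x',t')$ is chosen after $(x,t)$, and that some $z\in D$ lies in both of the corresponding sets $U(1/40)$. By (a) and (2.3),
$$\|x'-z\|_{x,t}\le2\|x'-z\|_{z,t}\le\frac{2t}{t'}\|x'-z\|_{z,t'}\le\frac{4t}{t'}\|x'-z\|_{x',t'}\le\frac t{10}.$$
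Then $\|x'-x\|_{x,t}\le t/8$, contrary to the choice of $x'$. $\square$

We can now prove the upper bound.

**Theorem 2.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and let $r>\max\{2,n/2\}$. Then*
$$V_r\big(\partial^2_{[t]}F(x,\nabla F(x)):0<t\le1\big)<\infty\quad\text{for almost every }x.$$

*Proof.* Choose $r_0>r_n$ and $0<\beta\le1/(n+1)$ with $r_0+n\beta<r$. By Alexandrov's theorem and (2.2), almost every point belongs to one of the sets
$$Z=\{x\in D\cap MB:K_t(x)\subset MB\text{ for all }t\le1\},\qquad M=1,2,\dots$$
Fix $M$. Let $N_\lambda(F,x)$ be the largest number of nonoverlapping intervals $[s,t]\subset(0,1]$ with $\operatorname{haus}(K_s(x),K_t(x))>\lambda$. We shall prove that
$$\int_ZN_{3\lambda}(F,x)\,dx\le C\lambda^{-r_0-n\beta}\quad\text{for all dyadic }\lambda.\tag{2.9}$$
This suffices, since sorting increments by size gives $V_r^r\le C\sum_\lambda\lambda^rN_{3\lambda}(F,x)$ on $Z$.

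*Step 1: regularization.* Fix $\lambda$ and put $F_\lambda=F+\frac{\lambda^2}2|\cdot|^2$. For finite convex functions one has $\partial_\varepsilon(F_1+F_2)\subset\partial_\varepsilon F_1+\partial_\varepsilon F_2$ [HL, Section XI.3]. It follows that the sets $K_t^\lambda(x)$ of $F_\lambda$ satisfy
$$K_t(x)\cup\lambda B\subset K_t^\lambda(x)\subset K_t(x)+\lambda B.$$
Hence $N_{3\lambda}(F,x)\le N_\lambda(F_\lambda,x)$. From now on all norms and nodes refer to $F_\lambda$. Thus $\|h\|_{x,t}\ge2\lambda|h|$. No constant will depend on $\lambda$.

*Step 2: a family of trees.* Let $\Lambda\ge2$, to be fixed below. Given a node $\nu$ and $x\in D\cap U_\nu$, let $\tau_\nu(x)$ be the largest dyadic $t\le t_\nu$ for which
$$\Lambda^{-1}\|\cdot\|_\nu\le\|\cdot\|_{x,t}\le\Lambda\|\cdot\|_\nu\tag{2.10}$$
fails, and let $\tau_\nu(x)=0$ if there is none. By Lemma 2.3(a), $\tau_\nu\le t_\nu/2$. The *children* of $\nu$ are the nodes given by Lemma 2.3(c) for the function $\tau_\nu$ on the set $\{\tau_\nu>0\}$. The *roots* are the nodes given by the same lemma for the constant function $\lambda$ on $Z$.

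Let $\omega_\nu$ be the reciprocal of the volume of the unit ball $B_\nu$ of $\|\cdot\|_\nu$. Let $\nu'$ be a child of $\nu$, and let $x\in D\cap U_{\nu'}(1/40)$. Lemma 2.3(a) and (2.3) give $\|x-x_{\nu'}\|_\nu\le t_\nu/20$, so $x\in U_\nu(1/5)$. With $m=2m_\nu(x)$, the same lemma gives $m\ge1$ and $B_{\nu'}\supset m^{-1}B_\nu$.

If the upper bound in (2.10) fails at $\nu'$, then $m>\Lambda$ and $\omega_{\nu'}\le m^n\omega_\nu$. If the lower bound fails, then $B_{\nu'}$ also contains a point outside $\Lambda B_\nu$. Taking a convex hull gives $\omega_{\nu'}\le C\Lambda^{-1}m^{n-1}\omega_\nu$. In both cases $\omega_{\nu'}\le C\Lambda^{-1}m^{n+1}\omega_\nu$, and so
$$\omega_{\nu'}^\beta\le C\Lambda^{-\beta}m_\nu(x)\,\omega_\nu^\beta.$$
Integrate over the essentially disjoint sets $U_{\nu'}(1/40)$ and use Lemma 2.3(b). This yields
$$\sum_{\nu'\text{ child of }\nu}\omega_{\nu'}^\beta|U_{\nu'}|\le C(n)\Lambda^{-\beta}\,\omega_\nu^\beta|U_\nu|.$$

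Fix $\Lambda$ so that $C(n)\Lambda^{-\beta}\le\frac12$. Each root satisfies $\omega_\nu\le C$ and $U_\nu\subset(M+1)B$. By disjointness, the sum of $\omega_\nu^\beta|U_\nu|$ over the roots is at most $C$. Every node satisfies $\omega_\nu\ge c\lambda^n$. Summing over all generations, we obtain
$$\sum_\nu|U_\nu|\le C\lambda^{-n\beta}.\tag{2.11}$$

*Step 3: counting jumps.* If $U_\nu$ meets $Z$, Lemma 2.3(a) shows that the normalizing matrix satisfies $\|T^{-1}\|\le4(M+1)$. After normalization, Lemma 2.2 applies with $3\sqrt n\,\Lambda$ in place of $\Lambda$. Returning to the original coordinates, we get
$$\int_{Z\cap U_\nu}V_\nu(x)^{r_0}dx\le C|U_\nu|,\qquad V_\nu(x):=V_{r_0}(K^\lambda_t(x):\tau_\nu(x)\le t\le t_\nu).\tag{2.12}$$

Given $x\in Z$, choose a root $\nu_0$ with $x\in U_{\nu_0}$. As long as $\tau_{\nu_j}(x)>0$, choose a child $\nu_{j+1}$ of $\nu_j$ with $x\in U_{\nu_{j+1}}$ and $t_{\nu_{j+1}}\ge\tau_{\nu_j}(x)$. The points $t_{\nu_j}$ divide $(0,\lambda]$ into intervals on which the $r_0$-variation is at most $V_{\nu_j}(x)$. Each dividing point is interior to at most one interval of a nonoverlapping family. On $[\lambda,1]$ the curve has length at most $C\log(1/\lambda)$, by (2.3). Therefore
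$$N_\lambda(F_\lambda,x)\le C\lambda^{-2}+\sum_{\nu:\,x\in U_\nu}\big(1+\lambda^{-r_0}V_\nu(x)^{r_0}\big).$$
Now (2.11) and (2.12) give (2.9). $\square$

The range of exponents cannot be enlarged, even for very regular functions.

**Theorem 2.2.** *For each $n\geq1$ there is $F\in C^2(\mathbb R^n)$, with $\frac23\mathrm{Id}\le\nabla^2F\le2\,\mathrm{Id}$, such that*
$$V_{r_n}\big(\partial^2_{[t]}F(x,\nabla F(x)):0<t\le1\big)=\infty\quad\text{for almost every }x.$$

Example 2.1 below proves this for $n\le4$, and Example 2.2 for $n\ge4$. In both, $F=g^*$, where $g\in C^2$ and $\frac12\mathrm{Id}\le\nabla^2g\le\frac32\mathrm{Id}$. The change of variables $x=\nabla g(y)$ is bi-Lipschitz, so it suffices to consider almost every $y$. For $v\ne0$, put
$$\kappa_y(v):=\frac{2[g(y+v)-g(y)-\langle\nabla g(y),v\rangle]}{|v|^2}\in[\tfrac12,\tfrac32],\qquad t(v):=|v|\,\kappa_y(v)^{1/2}.$$
The function $t(v)$ increases along rays. By (2.1), the radial function of $K_{t(v)}(x)$ in the direction of $v$ equals $\kappa_y(v)^{-1/2}$. For convex sets lying between two fixed balls centered at the origin, the Hausdorff distance controls the difference of the radial functions. Hence
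$$\operatorname{haus}(K_{t(v)}(x),K_{t(\alpha v)}(x))\ge c\,|\kappa_y(v)-\kappa_y(\alpha v)|\qquad(\alpha>0).\tag{2.13}$$

**Example 2.1** (the exponent $2$). This example adapts the familiar failure of Lépingle's inequality at $r=2$; compare [JW]. For $w\in L^1(\mathbb R/\mathbb Z)$, put
$$P_sw(y)=2\int_0^1(1-\tau)\,w(y+s\tau)\,d\tau,\qquad\mathcal Vw(y)=V_2(P_sw(y):0<s\le\tfrac12).$$
If $g(y)=\frac12|y|^2+u(y_1)$ and $u''=w$, then $\kappa_y(se_1)=1+P_sw(y_1)$. By (2.13) and scaling, it suffices to find a continuous $w$ with $\mathcal Vw=\infty$ almost everywhere.

By Fatou's lemma, $O_M:=\{w:|\{\mathcal Vw>M\}|>1-1/M\}$ is open in $L^1$. We show that it contains a function bounded by $1$.

Brownian paths on $[0,1]$ almost surely have infinite $2$-variation in the sense of Definition 2.1 (Lévy; see [Ta]). Since the $2$-variation is lower-semicontinuous, Donsker's theorem provides $R,N\geq1$ such that a simple random walk satisfies
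$$\max_{k\le N}|S_k|<R\sqrt N,\qquad V_2(S_k:0\le k\le N)>2RM\sqrt N$$
with probability greater than $1-1/M$. Stop the walk when $|S_k|\ge R\sqrt N$, and divide it by $2R\sqrt N$. This gives a martingale with $|X_k|\le1$ and $\mathbb P(V_2(X_k:k\le N)>M)>1-1/M$.

Realize the steps of the walk as $\operatorname{sgn}\sin(2\pi L^ky)$, $1\le k\le N$, where $L$ is a large power of $2$. Put $w=X_N$ and $s_k=L^{-k-1/2}$. Then $X_k$ is constant on dyadic intervals of length $L^{-k}/2$, and $w-X_k$ has mean zero on those of length $L^{-k-1}$. Hence $|P_{s_k}w-X_k|\le CL^{-1/2}$ off a set of measure $2L^{-1/2}$. So $w\in O_M$ for large $L$. After mollification, $w$ may be taken continuous.

Now $\mathcal V$ is a seminorm at each point, and $\mathcal Vw_0$ is bounded for smooth $w_0$. Adding to $w_0$ a small multiple of the function just found, for a much larger $M$, shows that each $O_M$ meets $C(\mathbb R/\mathbb Z)$ in a dense open set. Baire's theorem gives the required $w$. $\square$

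**Example 2.2** (the exponent $n/2$). The construction makes sense for all $n\ge1$, and will be used again in Sections 3 and 4. Fix a smooth $\psi$, supported in the open unit ball, such that $\|\nabla^2\psi\|\le1$ and $\psi(\xi)=b(1-|\xi|^2)$ for $|\xi|\le\frac12$, where $b>0$. For $k\ge k_0$, with $k_0$ large, put
$$\ell_k=2^{-k^2},\qquad\eta_k=\frac1{\log\log k},$$
and let $\rho_k$ be the largest dyadic number with $\rho_k^n\le1/(k\log^{3/2}k)$.

The dyadic cubes of side $\ell_k$ form *generation $k$*. The *core* of such a cube $Q$, with center $c_Q$, is the concentric closed cube of side $2\rho_k\ell_k$. It is a union of cubes of generation $k+1$. Let $j(Q)$ be the number of cores of earlier generations that contain $Q$. Define
$$\varphi_k(y)=2^{-j(Q)}\eta_k(\rho_k\ell_k)^2\,\psi\Big(\frac{y-c_Q}{\rho_k\ell_k}\Big)\quad(y\in Q),\qquad g=\tfrac12|\cdot|^2+\sum_{k\ge k_0}\varphi_k.$$
The bumps whose supports contain a given point have distinct values of $j(Q)$. Hence $\sum_{m\ge k}\|\nabla^2\varphi_m(y)\|\le2\eta_k$ for all $y$, and $g$ is a $C^2$ function with the required bounds. For large $k_0$ we also have
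$$\sum_k(2\rho_k)^n\le\tfrac14,\qquad\sum_{m>k}|\varphi_m|\le\ell_{k+1}^2,\qquad\sum_{m>k}|\nabla\varphi_m|\le\ell_{k+1}.\tag{2.14}$$

We disregard the boundaries of all cubes. Let $Q_k$ be the cube of generation $k$ containing $y$, and put $v_k=c_{Q_k}-y$ and $d_k=|v_k|/\ell_k$. By the Borel–Cantelli lemma, almost every $y$ lies in finitely many cores. For such a $y$ and all large $k$, the number $j(Q_k)=j$ is constant, and
$$g=g_0+\varphi_k+\sum_{m>k}\varphi_m\quad\text{on }Q_k.$$
Here $g_0$ is a smooth function independent of $k$, and the other terms vanish at $y$ together with their gradients.

Suppose that $d_k\ge\sqrt{\rho_k}$. We claim that, for large $k$,
$$\kappa_y(v_k)-\kappa_y(\alpha v_k)\ge c\,\eta_k\Big(\frac{\rho_k}{d_k}\Big)^2\tag{2.15}$$
whenever $\frac12\le|\alpha|\le2$, $\alpha\le1-\rho_k/d_k$ and $y+\alpha v_k\in Q_k$. Indeed, $\varphi_k(y+\alpha v_k)=0$, so $\varphi_k$ contributes exactly $2^{1-j}b\eta_k(\rho_k/d_k)^2$ to the left-hand side. The function $g_0$ contributes $O(\ell_k)$, and the later generations contribute $O(16^{-k}d_k^{-2})$. Both are negligible. If $y$ lies in no core, then $j=0$ and $g_0$ is quadratic, so (2.15) holds uniformly for such $y$.

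Let $\mathcal N(y)=\{k:\sqrt{\rho_k}\le d_k\le\frac16\}$. We next show that, for each $r>0$,
$$\sum_{k\in\mathcal N(y)}\eta_k^r\Big(\frac{\rho_k}{d_k}\Big)^n=\infty\quad\text{for almost every }y.\tag{2.16}$$
Let $y$ be uniformly distributed in $[0,1]^n$, and let $d_k'$ be the value of $d_k$ at the center of $Q_{k+1}$. Then $|d_k-d_k'|\le\sqrt n\,4^{-k}$. The $d_k'$ depend on disjoint blocks of binary digits, so the variables
$$Y_k=\eta_k^r(\rho_k/d_k')^n\,\mathbf 1\{2\sqrt{\rho_k}\le d_k'\le\tfrac17\}$$
are independent and take values in $[0,1]$. For large $k$,
$$\mathbb EY_k\ge c\,\eta_k^r\rho_k^n\log(1/\rho_k)\ge\frac{c\,\eta_k^r}{k\sqrt{\log k}}.$$
The expectations have infinite sum, so $\sum Y_k=\infty$ almost surely. By periodicity, this proves (2.16).

Finally, the intervals $[t(v_k/2),t(v_k)]$, for large $k\in\mathcal N(y)$, are disjoint and contained in $(0,1]$. For $n\ge4$, formulas (2.13), (2.15) and (2.16) show that the $(n/2)$-variation is infinite almost everywhere. This completes the proof of Theorem 2.2. $\square$

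## 3. Convex integral functionals

Let $(S,\mathcal A,\mu)$ be a complete finite measure space, let $1<p<\infty$, and let $q$ be the conjugate exponent. We consider
$$I_f(x)=\int_Sf(x(s))\,\mu(ds),\qquad x\in L^p_{\mathbb R^n},$$
at a point $\bar x$, under the following assumptions:

(3.1) $f:\mathbb R^n\to\mathbb R$ is strongly convex and has a Lipschitz gradient;

(3.2) $\bar x$ is essentially bounded, and the image of $\mu$ under $\bar x$ has a bounded Lebesgue density.

Put $g=f^*$ and $\bar y=\nabla f(\bar x)\in\partial I_f(\bar x)$. Then $g$ and $\bar y$ also satisfy (3.1) and (3.2). By Rockafellar's formula $(I_f)^*=I_g$ [Ro2] and by [MS, (2.24)],
$$\mathcal K_t:=\partial^2_{[t]}I_f(\bar x,\bar y)=\{v\in L^q_{\mathbb R^n}:\Psi_t(v)\le1\},\qquad\Psi_t(v):=\int_S\delta_t^2g(\bar y(s);v(s))\,\mu(ds).$$
The Hausdorff distance between these sets is taken in $L^q$. Put
$$r_{n,p}:=\max\Big\{\frac{2p}{p-2},\frac{n+1}2\Big\}\quad(p>2),\qquad r_{n,p}:=\infty\quad(1<p\le2).$$

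We first estimate the quotients as a curve in the space $C(B)$ with the uniform norm.

**Lemma 3.1.** *Let $g:\mathbb R^n\to\mathbb R$ have a Lipschitz gradient, and let $r>\max\{2,(n+1)/2\}$. Then $y\mapsto V_r(\delta_t^2g(y;\cdot):0<t\le1)$, computed in $C(B)$, belongs to $L^r_{\rm loc}(\mathbb R^n)$.*

*Proof.* Apply Lemma A to a multiple of $g$, with $R=1$ and $\gamma=1/r$. For $\frac12\le t\le1$ and $h\in B$,
$$\delta^2_{2^{-k}t}\,g(y;h)=\langle H_k(y)h,h\rangle+2\sum_it^{-2}u_i(th).$$
The curve $t\mapsto t^{-2}u_i(t\,\cdot)$ in $C(B)$ is bounded by $4A_i$ and has length at most $C2^iA_i$. Its $r$-variation is therefore at most $C2^{i/r}A_i$, and these bounds add up to $C\Theta_k(y)$. Now use (2.4) with $b_k=\langle H_k(y)\cdot,\cdot\rangle$, and then (A.1). $\square$

**Theorem 3.1.** *Assume (3.1) and (3.2). If $2<p<\infty$ and $r>r_{n,p}$, then*
$$V_r\big(\partial^2_{[t]}I_f(\bar x,\bar y):0<t\le1\big)<\infty.$$
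*In particular, these sets converge to $\partial^2I_f(\bar x,\bar y)$ in the Hausdorff distance of $L^q$.*

*Proof.* Fix $t,t'\in(0,1]$ and $v\in\mathcal K_t$. Strong convexity of $g$ gives $\|v\|_2\le C$. For $l\in\mathbb Z$, put
$$S_l=\{2^{l-1}<|v|\le2^l\},\qquad\Delta_l(y)=\|\delta^2_{2^lt}\,g(y;\cdot)-\delta^2_{2^lt'}\,g(y;\cdot)\|_{C(B)}.$$
Let $v'(s)$ be the nonnegative multiple of $v(s)$ determined by
$$\delta^2_{t'}g(\bar y(s);v'(s))=\delta^2_tg(\bar y(s);v(s)).$$
Then $v'\in\mathcal K_{t'}$. For a unit vector $\theta$, the function $\alpha\mapsto\delta^2_{t'}g(y;\alpha\theta)$ has derivative at least $c\alpha$ for $\alpha\geq0$. Also, $\delta_t^2g(y;h)=4^l\delta^2_{2^lt}\,g(y;2^{-l}h)$. On $S_l$ we therefore have
$$c\,\big||v'|^2-|v|^2\big|\le|\delta_t^2g(\bar y;v)-\delta_{t'}^2g(\bar y;v)|\le4^l\Delta_l(\bar y),$$
and so $|v'-v|\le C|v|\Delta_l(\bar y)$.

Define $\tilde q$ by $1/\tilde q=1/q-1/r$. The condition $r>2p/(p-2)$ says that $\tilde q<2$. Since $\mu$ is finite and $\|v\|_2\le C$, there is $\epsilon>0$ such that $\|v\mathbf 1_{S_l}\|_{\tilde q}\le C2^{-\epsilon|l|}$. Hölder's inequality and symmetry in $t,t'$ give
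$$\operatorname{haus}(\mathcal K_t,\mathcal K_{t'})\le C\sum_l2^{-\epsilon|l|}\|\Delta_l(\bar y)\|_r.$$
By Minkowski's inequality,
$$V_r(\mathcal K_t:t\le1)\le C\sum_l2^{-\epsilon|l|}\,\big\|V_r(\delta_t^2g(\bar y;\cdot):t\le2^l)\big\|_{L^r(\mu)}.$$
On $B$ we have $|\partial_t\delta_t^2g(y;\cdot)|\le C/t$. Together with Lemma 3.1 and (3.2), this bounds the last norm by $C(1+|l|)$. Hence the variation is finite.

The closed bounded convex sets $\mathcal K_t$ thus converge in the Hausdorff distance, and so in the sense of Mosco. By [MS, Theorem 2.1], their limit is $\partial^2I_f(\bar x,\bar y)$. $\square$

A single integrand shows that neither term in $r_{n,p}$ can be lowered, and that no finite exponent works when $p\le2$.

**Theorem 3.2.** *Let $S=[0,1]^n$ with Lebesgue measure. There are $f\in C^2(\mathbb R^n)$ and $\bar x$, satisfying (3.1) and (3.2), such that*
$$V_r\big(\partial^2_{[t]}I_f(\bar x,\bar y):0<t\le1\big)=\infty$$
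*whenever $1<p<\infty$ and $1\le r<r_{n,p}$.*

*Proof.* Take $g$ from Example 2.2, and put $f=g^*$ and $\bar x(s)=\nabla g(s)$. Then $\bar y(s)=s$ and $\delta_t^2g(s;v)=|v|^2\kappa_s(tv)$.

We begin with a test. Suppose that $A\subset S$, that $v$ is bounded with $\int_A|v|^2\ge2$, and that $\kappa_s(tv(s))-\kappa_s(t'v(s))\ge\epsilon$ on $A$. Then
$$\operatorname{haus}(\mathcal K_t,\mathcal K_{t'})\ge\frac{c\,\epsilon}{\|v\mathbf 1_A\|_p}.\tag{3.3}$$
To see this, choose $A'\subset A$ so that $w=v\mathbf 1_{A'}$ satisfies $\Psi_{t'}(w)=1$. Then $w\in\mathcal K_{t'}$ and $\Psi_t(w)\ge1+2\epsilon/3$. The gradient of $\delta_t^2g(s;\cdot)$ at $h$ has norm at most $3|h|$. By convexity, every $w'\in\mathcal K_t$ therefore satisfies
$$1\ge\Psi_t(w')\ge1+\tfrac23\epsilon-3\|w\|_p\|w'-w\|_q.$$
This proves (3.3).

Let $Z\subset S$ be the set of points lying in no core. By (2.14), $|Z|\ge\frac34$. In what follows $k$ is large.

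*Case $r<(n+1)/2$.* The set $A=\{s\in Z:d_k(s)\ge\frac14\}$ has measure at least $\frac14$. For $t\in[\ell_k/32,\ell_k/16]$, put
$$t'=(1-4\rho_k)t,\qquad v(s)=v_k(s)/t.$$
Then $4\le|v|\le16\sqrt n$ on $A$. By (2.15) and (3.3), $\operatorname{haus}(\mathcal K_t,\mathcal K_{t'})\ge c\eta_k\rho_k^2$. Each $k$ provides at least $c/\rho_k$ nonoverlapping intervals $[t',t]$. Since $2r-1<n$,
$$V_r(\mathcal K_t:t\le1)^r\ge c\sum_k\eta_k^r\rho_k^{2r-1}=\infty.$$

*Case $r(\frac12-\frac1p)<1$.* Let $A$ be the union of the balls of radius $\rho_k\ell_k/4$ about the centers of the cubes $Q\subset S$ of generation $k$ with $j(Q)=0$. These cubes cover $Z$, so $|A|$ is comparable to $\rho_k^n$. Put
$$M=2|A|^{-1/2},\qquad v=Me_1,\qquad t'=\frac{\rho_k\ell_k}{4M},\qquad t=\frac{\ell_k}{4M}.$$
For $s\in A$, the point $s+tv$ remains in $Q$, where all earlier bumps vanish. The points $s$ and $s+t'v$ lie in the ball on which $\varphi_k$ is quadratic. Using (2.14), we get, uniformly on $A$,
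$$\kappa_s(t'v)=1-2b\eta_k+o(\eta_k),\qquad\kappa_s(tv)=1+o(\eta_k).$$
By (3.3), $\operatorname{haus}(\mathcal K_t,\mathcal K_{t'})\ge c\,\eta_k\rho_k^{n(1/2-1/p)}$. The intervals $[t',t]$ for different $k$ are disjoint, and the $r$-th powers of these lower bounds have infinite sum. $\square$

## 4. Applications

### 4.1. Sets versus quotients

By [MS, Theorem 2.1], the sets and the quotients converge at the same points. From dimension four on, they need not have finite variation of the same order.

**Proposition 4.1.** *Let $n\ge4$. There is a strongly convex $g\in C^2(\mathbb R^n)$ with bounded Hessian such that, for almost every $y$ and all $r\in(n/2,(n+1)/2]$,*
$$V_r\big(\partial^2_{[t]}g(y,\nabla g(y)):0<t\le1\big)<\infty,\qquad V_r\big(\delta_t^2g(y;\cdot):0<t\le1\big)=\infty,$$
*the second variation being computed in $C(B)$.*

*Proof.* Take $g$ from Example 2.2. The first assertion follows from Theorem 2.1. For the second, it suffices to take $r=(n+1)/2$.

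Let $k\in\mathcal N(y)$ be large, let $t\in[|v_k|,2|v_k|]$, and put $t'=(1-\rho_k/d_k)t$. Evaluating at $h=v_k/t$ and using (2.15), we obtain
$$\|\delta_t^2g(y;\cdot)-\delta_{t'}^2g(y;\cdot)\|_{C(B)}\ge c\,\eta_k(\rho_k/d_k)^2.$$
There are at least $cd_k/\rho_k$ nonoverlapping intervals $[t',t]$ of this kind. Together they contribute at least $c\eta_k^r(\rho_k/d_k)^n$ to $V_r^r$. Now apply (2.16). $\square$

### 4.2. Approximation by ellipsoids

At almost every point, the second-order subdifferential of a finite convex function is a possibly degenerate ellipsoid centered at the origin. The same exponent $r_n$ controls how quickly the sets $K_t(x)$ approach this class. Put
$$\zeta_k(x):=\sup_{t\in J_k}\ \inf_{\mathcal E}\ \operatorname{haus}(K_t(x),\mathcal E),$$
where $\mathcal E$ ranges over the ellipsoids centered at the origin.

**Proposition 4.2.** *If $F:\mathbb R^n\to\mathbb R$ is convex and $r>r_n$, then $\sum_k\zeta_k(x)^r<\infty$ almost everywhere. For $n\ge4$, the function $F=g^*$ of Example 2.2 satisfies $\sum_k\zeta_k(x)^{r_n}=\infty$ almost everywhere.*

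*Proof.* In the proof of Lemma 2.2, estimate (2.5) gives $\zeta_k(x)\le C\Theta_k(z)$ whenever $2^{-k}>\tau(x)$. Invertible linear maps preserve the class of centered ellipsoids. Hence (2.12) remains true with $V_\nu(x)^{r_0}$ replaced by the sum of the numbers $\zeta_k(x)^{r_0}$, computed for $F_\lambda$, over all $J_k\subset[\tau_\nu(x),t_\nu]$.

Each $J_k\subset(0,\lambda]$ lies in one of these intervals along the chain $\nu_0,\nu_1,\dots$, and there are only $\log_2(1/\lambda)$ other indices $k$. Passing from $F$ to $F_\lambda$ changes $\zeta_k$ by at most $\lambda$. Thus (2.9) holds with $N_{3\lambda}$ replaced by $\#\{k:\zeta_k>3\lambda\}$. Summing over $\lambda$ proves the first assertion.

For the second, let $k\in\mathcal N(y)$ be large, and choose $\alpha<0$ with $t(\alpha v_k)=t(v_k)$. Then $3^{-1/2}\le|\alpha|\le3^{1/2}$, and $y+\alpha v_k\in Q_k$ because $d_k\le\frac16$. By (2.15), the radial function of $K=K_{t(v_k)}(x)$ differs in the directions $\pm v_k$ by at least $c\eta_k(\rho_k/d_k)^2$. For every centered ellipsoid $\mathcal E$, it follows that
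$$2\operatorname{haus}(K,\mathcal E)\ge\operatorname{haus}(K,-K)\ge c\,\eta_k(\rho_k/d_k)^2.$$
The numbers $t(v_k)$ lie in distinct intervals $J_m$, so (2.16) completes the proof. $\square$

## 5. Conclusions

We have found the following limits to a quantitative form of the results of [MS].

(a) For finite convex functions on $\mathbb R^n$, the sets $\partial^2_{[t]}F$ are guaranteed to have finite $r$-variation almost everywhere exactly when $r>\max\{2,n/2\}$.

(b) Under (3.1) and (3.2), passing to the integral functional on $L^p$, $2<p<\infty$, raises the critical exponent to $\max\{2p/(p-2),(n+1)/2\}$. We have not decided what happens at this exponent itself.

(c) For $n\ge4$, the sets can have finite $r$-variation almost everywhere while the quotients, in the uniform norm, have infinite $r$-variation almost everywhere.

The closest quantitative antecedents are the variational inequalities of [Le], [Bo], [JSW] and [MSZ], and Dorronsoro's theorem on local polynomial approximation [Dr]. Lemma A is a routine variant of these results. Estimates of Dorronsoro's type already give the first part of Proposition 4.2 for strongly convex $C^{1,1}$ functions. The use of small bumps to defeat multiscale estimates in the uniform norm goes back to Jones and Fang [Fa]. The number $n/2$ is the threshold for the embedding $W^{2,r}\subset L^\infty$, and the same scaling appears in the Monge–Ampère estimates of Jin, Tu and Xiong [JTX]. For integral functionals on $L^2$, second derivatives in a sense stronger than Mosco's were studied by Noll [No].

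Several devices in the proof of Theorem 2.1 are also borrowed. The proximal parametrization was used for differentiability questions by Mignot [Mi]. Lemma 2.3(a),(c) are analogues of the overlap and covering properties of Macbeath regions [ELR]. The stopping-time construction is modelled on corona decompositions [DS]. To our knowledge, the critical exponents in (a) and (b), the bound at degenerate points, and the separation in (c) are new.

## Appendix

We use one variational inequality. If $\mathcal A_tw(z)$ denotes the average of $w$ over $z+tB$, then
$$\|V_r(\mathcal A_{2^{-k}}w:k\ge0)\|_{L^r(\mathbb R^n)}\le C\|w\|_{L^r(\mathbb R^n)}\qquad(2<r<\infty).$$
See [JSW], or [MSZ, Theorem 1.9 and Section 1].

**Lemma A.** *Let $G:\mathbb R^n\to\mathbb R$ have a $1$-Lipschitz gradient. Let $R\ge1$, $r>2$ and $\gamma>0$, with $(2-\gamma)r>n$, and let $\Omega$ be a ball of radius $R$. For $z\in\Omega$ and $k\ge0$, the function $\frac12\delta^2_{2^{-k}}G(z;\cdot)$ has an expansion on $RB$, with $C_0=C_0(n,R)$, whose matrix $H_k(z)$ and size $\Theta_k(z)$ satisfy*
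$$\int_\Omega\Big[V_r(H_k(z):k\ge0)^r+\sum_{k\ge0}\Theta_k(z)^r\Big]dz\le C(n,r,\gamma,R).\tag{A.1}$$

*Proof.* Subtract the tangent affine function at the center of $\Omega$, and multiply by a cutoff equal to $1$ on the concentric ball of radius $3R$. The relevant quotients do not change. We may thus assume that $G$ has compact support and that $\|\nabla^2G\|_\infty+\|\nabla^2G\|_2\le C$.

Let $\chi$ be a real Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. Put
$$G_j=2^{jn}\chi(2^j\cdot)*G,\qquad g_j=G_j-G_{j-1},\qquad H_k=\nabla^2G_k.$$
Plancherel's theorem gives $\sum_k\|H_k-\mathcal A_{2^{-k}}\nabla^2G\|_2^2\le C$. These differences are uniformly bounded, so the same estimate holds with $r$ in place of $2$. The variational inequality now bounds the first term in (A.1).

Likewise, $\|4^jg_j\|_\infty\le C$ and $\sum_j\|4^jg_j\|_2^2\le C$. With $R'=R+\sqrt n$, define
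$$b_j(z)=4^j\sum_{m=0}^32^{-jm}\sup_{z+2^{-j}R'B}|\nabla^mg_j|.$$
The function $g_j$ is reproduced by convolution with a fixed Schwartz kernel at scale $2^{-j}$. Hence $b_j$ is at most $C$ times the convolution of $4^j|g_j|$ with $2^{jn}(1+2^j|\cdot|)^{-n-1}$. It follows that
$$\sup_j\|b_j\|_\infty\le C,\qquad\sum_{j\ge1}\|b_j\|_r^r\le C.\tag{A.2}$$

Fix $z$ and $k$, and let $P$ be the second-order Taylor polynomial of $G_k$ at $z$. Put
$$u_i(h)=4^kg_{k+i}(z+2^{-k}h)\qquad(i\ge1),$$
$$u_0(h)=4^k(G_k-P)(z+2^{-k}h)-4^k\sum_{j>k}\big[g_j(z)+2^{-k}\langle\nabla g_j(z),h\rangle\big].$$
Since $G=G_k+\sum_{j>k}g_j$ in $C^1$, the identity in Definition 2.2 holds with $H=H_k(z)$.

Taylor's formula, applied to $G_k=G_0+\sum_{1\le j\le k}g_j$, gives
$$A_0\le C2^{-k}+C\sum_{j\ge1}2^{-|j-k|}b_j(z).$$
For $i\ge1$ and $h\in I\in\mathcal D_i$, we have $a_I\le4^{-i}b_{k+i}(z+2^{-k}h)$. Therefore
$$A_i^r\le2^{(n-2r)i}\int_{R'B}b_{k+i}(z+2^{-k}h)^r\,dh.$$
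By (A.2), we obtain $a_I\le C_04^{-i}$ and
$$\Big(\sum_k\int_\Omega A_i^r\,dz\Big)^{1/r}\le C2^{(n/r-2)i}\qquad(i\ge0).$$
Multiply by $2^{\gamma i}$ and sum over $i$. The series converges because $(2-\gamma)r>n$, and Minkowski's inequality bounds the second term in (A.1). $\square$
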